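# *Almost sure* lower bounds for Stochastic Heavy Ball: the nonconvex price of last-iterate convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sebbouh, Gower and Defazio proved two *almost sure* rates arbitrarily close to $k^{-1/2}$. One is for the last iterate of the stochastic heavy ball method (SHB) on convex problems. The other is for the smallest squared gradient norm of stochastic gradient descent (SGD) on nonconvex problems. We determine how far the two can be combined. With their momentum schedule, the nonconvex rate of SHB is $o(1/\log k)$ and no faster, already in $\mathbb R^3$ and without noise. A logarithmic slowdown also occurs on one explicit analytic function, from every starting point and under every noise of bounded variance. No other choice of coefficients gives both rates: a linear method with dimension-free rates $k^{-p}$ (convex) and $k^{-q}$ (nonconvex) must have $p+2q\le1$. This boundary is exact for $0<p<1/2$. In particular, adding a small gradient step to SHB keeps its convex rate and improves its nonconvex rate to about $k^{-1/4}$.

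## 1 Introduction

Consider minimizing $f(x)=\mathbb E_{v\sim\mathcal D}[f_v(x)]$ using stochastic gradients $g_k=\nabla f_{v_k}(x_k)$. Sebbouh, Gower and Defazio (2021) study SGD, $x_{k+1}=x_k-\eta_kg_k$, and SHB, which they write as

$$z_{k+1}=z_k-\eta_kg_k,\qquad x_{k+1}=\frac{\lambda_{k+1}x_k+z_{k+1}}{1+\lambda_{k+1}},\qquad z_0=x_0.\tag{SHB}$$

They propose the momentum schedule

$$\lambda_k=\frac{S_k}{4\eta_k},\qquad S_k=\sum_{t<k}\eta_t.\tag{1}$$

For decreasing Robbins–Monro stepsizes, they prove that this method satisfies $f(x_k)-f_*=o(1/S_k)$ *almost surely* on convex problems. On nonconvex problems they prove $\min_{t<k}\|\nabla f(x_t)\|^2=o(1/S_k)$, but only for SGD. We ask whether SHB, or any similar method, can have both guarantees.

### 1.1 Contributions and Background

Table 1 collects the rates.

**Nonconvex rates for increasing momentum.** With constant momentum, SHB has the same *almost sure* nonconvex guarantee as SGD (Liu and Yuan, 2022). For vanishing damping, Cabot et al. (2009) and Gadat et al. (2018) give qualitative nonconvex results. The closest work is Brown (2025). For constant stepsizes, exact gradients and $\lambda_{k+1}=k$, which is Schedule-Free with interpolation parameter one, Brown proves an $O(1/\log k)$ bound. Based on performance estimation experiments, Brown conjectures that the true rate is $O(1/k)$.

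*Contributions.* **1.** For a class of schedules containing both (1) and Brown's, we find the exact rate, which is $o\big(1/\sum_{t\le k}(1+\lambda_t)^{-1}\big)$. The lower bound holds in $\mathbb R^3$ and disproves the conjecture. **2.** We give an analytic function on which SHB with (1) almost surely needs exponentially many iterations, whatever the initialization and noise.

**Limits of last-iterate convergence.** Liu and Yuan (2022) obtain *almost sure* last-iterate exponents approaching $1/3$ for convex SGD. Ou et al. (2026) show that no bounded predictable stepsizes beat $1/3$. Their lower bound does not extend to momentum, since (1) approaches $1/2$.

*Contributions.* We prove a lower bound for every method that combines past gradients with predetermined coefficients: a convex exponent $p$ forces a nonconvex exponent of at most $(1-p)/2$. We give matching upper bounds. The conflict is specific to *almost sure* rates. In expectation and under bounded variance, SGD with $\eta_k\asymp k^{-1/2}$ has both exponents equal to $1/2$ (see Liu and Zhou, 2024, for the last iterate).

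| Method | Convex: $f(x_k)-f_*$ | Nonconvex: $\min_{t\le k}\Vert\nabla f(x_t)\Vert^2$ | Ref. |
|---|---|---|---|
| SHB with (1) | $o(k^{-1/2+\epsilon})$ (Sebbouh et al.) | $o(1/\log k)$, sharp | Cor. 2.2 |
| SHB-G with (1) | $o(k^{-1/2+\epsilon})$ | $o(k^{-1/4})$ | Thm. 4.2 |
| Any linear method | $O(k^{-p})$ | exponent at most $(1-p)/2$ | Thm. 4.1 |

*Table 1: Almost sure rates. Each row uses the same parameters in both columns. SHB-G is defined in Section 1.3.*

### 1.2 Assumptions and general consequences

We work in $\mathbb R^d$ or $\ell^2$, and $\mathbb E_k$ denotes expectation given the past. We use the noise condition of Khaled and Richtárik (2020), which covers the convex and nonconvex smooth settings of Sebbouh et al.

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz, $f_*=\inf f>-\infty$, and $\mathbb E_kg_k=\nabla f(x_k)$. For some $A,C\ge0$ and $B\ge1$,
$$\mathbb E_k\|g_k\|^2\le A(f(x_k)-f_*)+B\|\nabla f(x_k)\|^2+C.$$

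Consequently, for some constant $C'$,
$$\|\nabla f(x)\|^2\le2L(f(x)-f_*),\qquad\mathbb E_k\|g_k\|^2\le C'(1+f(x_k)-f_*).\tag{2}$$

**Lemma 1.2** (Robbins and Siegmund, 1971). Suppose nonnegative adapted sequences satisfy $\mathbb E_kV_{k+1}+U_k\le(1+a_k)V_k+Z_k$, with $\sum(a_k+Z_k)<\infty$ a.s. Then $V_k$ converges and $\sum U_k<\infty$ a.s.

We also use the following fact about nonnegative sequences:
$$\sum h_k=\infty,\quad\sum h_kb_k<\infty\quad\Longrightarrow\quad\min_{t\le k}b_t=o\Big(1\Big/\sum_{t\le k}h_t\Big).\tag{3}$$
It holds because $(\min_{t\le k}b_t)\sum_{t=n}^kh_t\le\sum_{t\ge n}h_tb_t$ for every $n$.

### 1.3 Increasing mass, and SHB with a gradient step

The product $m_k=\eta_k\lambda_k$ plays the role of the mass of the ball.

**Condition 1.** The stepsizes are positive and nonincreasing, $m_0=0$, $0\le m_{k+1}-m_k\le\eta_k$, and $m_k\to\infty$.

Schedule (1) has $m_k=S_k/4$, so it qualifies for all nonincreasing stepsizes with infinite sum. We also consider the following variant, started from $y_0=z_0=x_0$:

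$$y_{k+1}=x_k-\gamma_kg_k,\qquad z_{k+1}=z_k-\eta_kg_k,\qquad x_{k+1}=\frac{\lambda_{k+1}y_{k+1}+z_{k+1}}{1+\lambda_{k+1}}.\tag{SHB-G}$$

We always take $\gamma_k/\eta_k$ nonincreasing and in $[0,1/2]$. Setting $\gamma_k=0$ gives SHB. Three-sequence schemes of this form go back to Nesterov, and Ghadimi and Lan (2016) analyze them in expectation.

## 2 The exact nonconvex rate of Stochastic Heavy Ball

Let $h_k=1/(1+\lambda_k)$ and $\Lambda_k=\sum_{t\le k}h_t$.

**Theorem 2.1.** Consider SHB under Condition 1.

1. Let Assumption 1.1 hold. Suppose that $\sum\eta_k^2<\infty$, or that $A=C=0$ and $\eta_0\le1/(8BL)$. Then, *almost surely*,
$$\sum_kh_k\|\nabla f(x_k)\|^2<\infty\qquad\text{and}\qquad\min_{t\le k}\|\nabla f(x_t)\|^2=o(1/\Lambda_k).$$
2. Let $L>0$, and let $(r_k)$ be any positive nonincreasing sequence with $\sum h_kr_k<\infty$. There is a bounded $L$-smooth $f:\mathbb R^3\to\mathbb R$ on which SHB, with exact gradients and $x_0=0$, satisfies
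$$\|\nabla f(x_k)\|^2\ge r_k\quad\text{for every }k.$$

In the lower bound the ball travels along a helix. Most of the gradient is a centripetal force, which does almost no work. Energy is therefore lost only through friction, at a relative rate of order $h_k$.

We prescribe the trajectory first and then interpolate a function. Goujaud et al. (2025) use this approach to construct cycles of constant-parameter heavy ball.

**Corollary 2.2.** Use (1) with any nonincreasing stepsizes such that $S_k\to\infty$.

- The rate in Theorem 2.1(1) is $o(1/\log S_k)$.
- It cannot be replaced by $O(\delta_k/\log S_k)$ for any fixed positive sequence $\delta_k\to0$.
- On some noiseless problem in $\mathbb R^3$, $\|\nabla f(x_k)\|^2\ge c/(\log k\,(\log\log k)^2)$ for some $c>0$ and all large $k$.

Reaching $\|\nabla f\|\le\varepsilon$ can thus take $\exp(\varepsilon^{-2+o(1)})$ iterations or more, where gradient descent needs $O(\varepsilon^{-2})$.

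## 3 An *almost sure* lower bound from every starting point

The preceding function is fitted to one trajectory, so one might hope that noise or a random initialization removes the problem. The next example shows that they do not.

Write $x=(w,u)\in\mathbb C\times\mathbb R$ and define

$$f(w,u)=\underbrace{\sqrt{1+|w-e^{iu}|^2}-1}_{f_0(w,u)}+\underbrace{\frac1{\log\big(1+u+\sqrt{1+u^2}\big)}}_{V(u)}.\tag{4}$$

This is a helical valley with a slowly descending floor. It is positive and real analytic, and each of its derivatives of order at least one is bounded.

**Theorem 3.1.** Run SHB on (4) from any $x_0$, with schedule (1) and $\eta_k=\eta(k+1)^{-a}$, where $\eta>0$ and $1/2<a<1$. Let the gradients be unbiased, with $\mathbb E_k\|g_k-\nabla f(x_k)\|^2\le\sigma^2<\infty$. Then, *almost surely*, there is $c>0$ such that
$$\min_{t\le k}\|\nabla f(x_t)\|\ge\frac c{(\log k)^4}\qquad\text{for all }k\ge2.$$

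With the same stepsizes and noise, SGD has $\min_{t\le k}\|\nabla f(x_t)\|^2=o(k^{a-1})$.

The proof shows that oscillations across the valley decay polynomially, while the rescaled speed along it stays above $c/\log^2k$. The ball therefore rides on the outer wall, at a distance from the floor proportional to its squared speed. We combine the energy–momentum method of mechanics (Simo et al., 1991) with perturbed test functions (Kushner and Yin, 2003).

## 4 The trade-off between convex and nonconvex rates

### 4.1 A lower bound for all linear methods

Call a method *linear* if its query points are $x_k=x_0-\sum_{t<k}c_{k,t}g_t$, with deterministic real coefficients. No sign or regularity condition is imposed. This covers SGD, SHB, SHB-G, Nesterov's method and dual averaging, with arbitrary schedules.

**Theorem 4.1.** Let $0\le p<1$, $q=(1-p)/2$ and $\mu>0$. Consider a linear method started at $0$. Suppose that $f(x_k)-f_*=O(k^{-p})$ a.s. on the scalar problem $f_v(x)=\frac\mu2(x-v)^2$, for every symmetric law of $v$ with finite variance.

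Then the following hold with exact gradients, for an absolute constant $L_1$ and some $c>0$.

1. For each $k\ge1$ there is an $L_1\mu$-smooth $f$ in dimension $O(k^q)$, with $f(0)-f_*\le1$, such that $\min_{t\le k}\|\nabla f(x_t)\|^2\ge ck^{-q}$.
2. There is a single $L_1\mu$-smooth $f$ on $\ell^2$, bounded below, such that $\min_{t\le k}\|\nabla f(x_t)\|^2\ge ck^{-q}/\log^2k$ for all $k\ge2$.

A method that converges quickly on almost every run must respond weakly to each sample, because occasional samples are very large. We show that a weak response also limits how fast the method can pass through a chain of nonconvex obstacles.

### 4.2 Matching upper bounds

**Theorem 4.2.** Let Assumption 1.1 hold. Run SHB-G with (1) and nonincreasing stepsizes satisfying $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Then, *almost surely*:

1. If $\sum\gamma_k=\infty$, then $\min_{t\le k}\|\nabla f(x_t)\|^2=o(1/\sum_{t\le k}\gamma_t)$.
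2. If $f$ is convex with a minimizer and $\sum S_k\gamma_k^2<\infty$, then $f(x_k)-f_*=o(1/S_k)$.

Call $(p,q)$ *attainable* if one linear method has both of the following *almost sure* guarantees under Assumption 1.1, in $\mathbb R^d$ and $\ell^2$:

- $f(x_k)-f_*=O(k^{-p})$ whenever $f$ is convex and has a minimizer;
- $\min_{t\le k}\|\nabla f(x_t)\|^2=O(k^{-q})$ for every $f$.

**Corollary 4.3.** Let $0<p<1/2$ and $q>0$. The pair $(p,q)$ is attainable if $p+2q<1$, and is not attainable if $p+2q>1$.

The corollary concerns the points at which gradients are evaluated, and it uses the full class of finite-variance noise. It does not restrict an average computed on the side, or nonlinear rules such as clipping.

# Appendix

Appendices A, B and C contain the proofs for Sections 2, 3 and 4.

## A Proofs for Section 2

Under Condition 1, $\lambda_k\to\infty$. Hence $h_k\sim\eta_k/m_k\ge\log(m_{k+1}/m_k)$, and $\Lambda_k\to\infty$. Under Assumption 1.1, induction using (2) shows that all iterates have finite second moments.

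### A.1 An energy inequality

For SHB-G, write $\Delta_k=f(x_k)-f_*$, $\Delta'_k=f(y_k)-f_*$ and $\nabla_k=\nabla f(x_k)$. Let $s_k=x_k-y_k$ and $\bar\eta_k=\eta_k-\gamma_k$. Define
$$P_k=z_k-x_k=\lambda_ks_k,\qquad K_k=\frac{\|P_k\|^2}{2\bar\eta_k\lambda_k},\qquad\mathcal E_k=\Delta'_k+\Big(1+\frac2{\lambda_k}\Big)K_k.$$

**Lemma A.1.** Let Assumption 1.1 and Condition 1 hold. If $\lambda_k\ge2$ and $L\eta_k\le1$, then $\Delta_k\le2\mathcal E_k$ and
$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-(2-L\eta_k)\frac{K_k}{\lambda_k}-\gamma_k\|\nabla_k\|^2+\frac12\Big(\frac{\eta_k}{\lambda_k}+L\gamma_k^2\Big)\mathbb E_k\|g_k\|^2.\tag{5}$$

*Proof.* We have $(1+1/\lambda_{k+1})P_{k+1}=z_{k+1}-y_{k+1}=P_k-\bar\eta_kg_k$. The sequence $\bar\eta_k\lambda_k=m_k(1-\gamma_k/\eta_k)$ is nondecreasing, so squaring gives
$$\Big(1+\frac2{\lambda_{k+1}}\Big)\mathbb E_kK_{k+1}\le K_k-\langle\nabla_k,s_k\rangle+\frac{\eta_k}{2\lambda_k}\mathbb E_k\|g_k\|^2.$$
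Smoothness gives $\Delta_k\le\Delta'_k+\langle\nabla_k,s_k\rangle+\frac L2\|s_k\|^2$ and
$$\mathbb E_k\Delta'_{k+1}\le\Delta_k-\gamma_k\|\nabla_k\|^2+\tfrac L2\gamma_k^2\,\mathbb E_k\|g_k\|^2.\tag{6}$$
Adding these three inequalities and using $\|s_k\|^2=2\bar\eta_kK_k/\lambda_k$ proves (5). Finally, smoothness and (2) give
$$\Delta_k\le\Delta'_k+\frac{\|\nabla f(y_k)\|^2}{2L}+L\|s_k\|^2\le2\mathcal E_k.\qquad∎$$

### A.2 Proof of Theorem 2.1(1)

Here $\gamma_k=0$, so $y_{k+1}=x_k$. Take $k$ large, so that $\eta_k\le1/(8BL)$ in both cases.

Let $c_k=\langle\nabla f(y_k),(1+\lambda_k)s_k\rangle$. Then $\mathbb E_kc_{k+1}=\langle\nabla_k,P_k\rangle-\eta_k\|\nabla_k\|^2$. Since $P_k=(1+\lambda_k)s_k-s_k$,
$$\langle\nabla_k,P_k\rangle\le c_k+L(1+\lambda_k)\|s_k\|^2+\frac{\eta_k}2\|\nabla_k\|^2+\frac{\|s_k\|^2}{2\eta_k}.$$
Therefore
$$\mathbb E_kc_{k+1}\le c_k-\frac{\eta_k}2\|\nabla_k\|^2+(1+2L\eta_k+2Lm_k)\frac{K_k}{\lambda_k}.\tag{7}$$

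By (2), $|c_k|\le4\sqrt{Lm_k}\,\mathcal E_k$. Also $m_k/m_{k-1}\to1$. Thus $\mathcal V_k=\mathcal E_k+c_k/(2Lm_{k-1})$ lies between $\mathcal E_k/2$ and $2\mathcal E_k$ beyond a deterministic index.

Divide (7) by $2Lm_k$ and add (5). For large $k$, Assumption 1.1 gives
$$\mathbb E_k\mathcal V_{k+1}+\frac{K_k}{2\lambda_k}+\frac{\|\nabla_k\|^2}{8L\lambda_k}\le\mathcal V_k+\frac{|c_k|}{2L}\Big(\frac1{m_{k-1}}-\frac1{m_k}\Big)+\frac{\eta_k^2}{2m_k}(2A\mathcal E_k+C).$$
The middle term on the right is $O(m_{k-1}^{-1/2}-m_k^{-1/2})\mathcal V_k$, and this coefficient is summable. Lemma 1.2 yields, almost surely,
$$\sup_k\mathcal E_k<\infty,\qquad\sum_k\frac{K_k+\|\nabla_k\|^2}{\lambda_k}<\infty.\tag{8}$$
Since $h_k\le1/\lambda_k$, the rate follows from (3). ∎

### A.3 Proof of Theorem 2.1(2)

We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4).

> Let $E\subset\mathbb R^3$ be closed. Suppose $F:E\to\mathbb R$ and $G:E\to\mathbb R^3$ are bounded by $M$, that $G$ is $M$-Lipschitz, and that $|F(x')-F(x)-\langle G(x),x'-x\rangle|\le M\|x'-x\|^2$ on $E$. Then some bounded $C_0M$-smooth function $f$ on $\mathbb R^3$ has $f=F$ and $\nabla f=G$ on $E$. The constant $C_0$ is absolute.

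Any finite bound on $F$ and $G$ suffices. Indeed, passing to $F(Rx)/R^2$ and $G(Rx)/R$ with $R$ large preserves the other hypotheses and the smoothness constant.

It is enough to treat $\eta_0\le1$ and to obtain an absolute smoothness constant $L_0$. For the general case, take $\mu=\min(L/L_0,1/\eta_0)$, construct $\tilde f$ for the data $(\mu\eta_k,\lambda_k,r_k/\mu^2)$, and set $f=\mu\tilde f$.

**Step 1: the gradients.** Let $M_k=\max(1,m_k)$ and $\tau_k=\eta_k/M_k$. Since $h_k=\eta_k/(\eta_k+m_k)$, we have $\tau_k\le\min(1,2h_k)$. Define
$$\epsilon_0=\sqrt{r_0},\qquad\epsilon_{k+1}=\max\{\sqrt{r_k},\,(1-\tau_k/4)\epsilon_k\}.$$
This sequence is nonincreasing. Whichever term attains the maximum, $\tau_k\epsilon_k^2\le2\tau_kr_k+4(\epsilon_k^2-\epsilon_{k+1}^2)$. Hence
$$\sum\tau_k\epsilon_k^2<\infty.\tag{9}$$

Put $\theta_k=\epsilon_k/\sqrt{M_k}$. From $M_k\le M_{k+1}\le(1+\tau_k)M_k$ we get
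$$(1-\tfrac34\tau_k)\theta_k\le\theta_{k+1}\le\theta_k,\qquad\epsilon_k-\epsilon_{k+1}\le\eta_k\theta_k.\tag{10}$$
Let $\phi_0=0$ and $\phi_{k+1}=\phi_k+\eta_k/\sqrt{M_k}$, and prescribe
$$g_k=\big(\epsilon_{k+1}e^{i\phi_{k+1}},\,-\theta_{k+1}\big)\in\mathbb C\times\mathbb R.$$
Then $\|g_k\|^2\ge r_k$, and (10) gives $\|g_k-g_{k-1}\|\le3\eta_k\theta_k$.

Let $x_k=(w_k,u_k)$ be the SHB iterates driven by these vectors. Set $Q_0=0$ and $Q_k=z_k-x_{k-1}=(W_k,U_k)$. Then
$$x_k-x_{k-1}=h_kQ_k,\qquad Q_{k+1}=(1-h_k)Q_k-\eta_kg_k.\tag{11}$$

**Step 2: the vertical motion.** We claim that, for $k\ge1$,
$$\tfrac12(m_k+\eta_k)\theta_k\le U_k\le4\epsilon_k\sqrt{M_k}.\tag{12}$$
Both bounds follow by induction from the next two lines, which also hold for $k=0$:
$$U_{k+1}\ge\tfrac12m_k\theta_k+\eta_k\theta_{k+1}\ge\tfrac12(m_{k+1}+\eta_{k+1})\theta_{k+1},$$
$$U_{k+1}\le\big(4(1-\tau_k/2)+\tau_k\big)\epsilon_k\sqrt{M_k}\le4\epsilon_{k+1}\sqrt{M_{k+1}}.$$

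**Step 3: the horizontal motion.** We compare $W_k$ with $Y_k=im_k\theta_ke^{i\phi_k}$. Let
$$e_k=Y_{k+1}-(1-h_k)Y_k+\eta_k\epsilon_{k+1}e^{i\phi_{k+1}}.$$
With $\varphi=\phi_{k+1}-\phi_k$,
$$|e_k|\le|m_{k+1}\theta_{k+1}-m_k\theta_k|+m_k\theta_k|1-e^{-i\varphi}-i\varphi|+|\eta_k\epsilon_{k+1}-m_k\theta_k\varphi|+h_km_k\theta_k.$$
Each of the four terms is at most $\eta_k\theta_k$.

- The first is the distance between $(m_{k+1}-m_k)\theta_{k+1}$ and $m_k(\theta_k-\theta_{k+1})$, which both lie in $[0,\eta_k\theta_k]$.
- The second is at most $m_k\theta_k\varphi^2/2\le\eta_k^2\theta_k/2$.
- The third equals $\eta_k|\epsilon_{k+1}-\epsilon_km_k/M_k|$. Use (10) if $m_k\ge1$, and $\epsilon_k=\theta_k$ otherwise.
- For the fourth, $h_km_k\le\eta_k$.

Hence $|e_k|\le16\eta_k\theta_{k+1}$. Now compare the two recursions
$$W_{k+1}-Y_{k+1}=(1-h_k)(W_k-Y_k)-e_k,\qquad U_{k+1}=(1-h_k)U_k+\eta_k\theta_{k+1}.$$
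They give $|W_k-Y_k|\le16U_k$. By (12), $|Y_k|\le2U_k$, so $\|Q_k\|\le19U_k$. Also $u_k-u_{k-1}=h_kU_k\ge\eta_k\theta_k/2$. We conclude that
$$\|x_k-x_{k-1}\|\le19(u_k-u_{k-1}),\qquad\|g_k-g_{k-1}\|\le6(u_k-u_{k-1}).\tag{13}$$

**Step 4: the function.** Let $\Gamma(u)$ and $G(u)$ be the piecewise linear maps with $\Gamma(u_k)=x_k$ and $G(u_k)=g_k$. Let $F(u)=\int_0^u\langle G,\Gamma'\rangle$. By (13), $G$ is $6$-Lipschitz and
$$|F(u')-F(u)-\langle G(u),\Gamma(u')-\Gamma(u)\rangle|\le57|u'-u|^2.$$
Since $|u'-u|\le\|\Gamma(u')-\Gamma(u)\|$, these are Whitney's conditions on the curve $\Gamma$. They extend to its closure by continuity.

It remains to show that $F$ is bounded. Take $k$ with $m_k\ge1$. Then $h_k\le\tau_k$ and $\|Q_k\|^2=O(m_k\epsilon_k^2)$, so $\|x_k-x_{k-1}\|^2=O(\tau_k\epsilon_k^2)$. Squaring (11) and using $\eta_k(1-h_k)=m_kh_k$ gives
$$\begin{aligned}2\langle g_k,x_k-x_{k-1}\rangle&=\frac{(1-h_k)^2\|Q_k\|^2-\|Q_{k+1}\|^2+\eta_k^2\|g_k\|^2}{m_k}\\&=\frac{\|Q_k\|^2}{m_k}-\frac{\|Q_{k+1}\|^2}{m_{k+1}}+O(\tau_k\epsilon_k^2).\end{aligned}$$
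Moreover, $F(u_k)-F(u_{k-1})=\langle g_k,x_k-x_{k-1}\rangle+O(\tau_k\epsilon_k^2)$. Summing and using (9) shows that $F(u_k)$ is bounded. The gradients and step lengths are bounded, so $F$ is also bounded between the nodes.

Whitney's theorem now gives a bounded $57C_0$-smooth $f$ with $\nabla f(x_k)=g_k$. By induction, SHB on $f$ generates exactly the points $x_k$. ∎

### A.4 Proof of Corollary 2.2

Under (1), $h_k\sim4\log(S_{k+1}/S_k)$, so $\Lambda_k\sim4\log S_k=O(\log k)$. This proves the first claim.

For the second, choose increasing indices $k_j$ with $\sum_jj\delta_{k_j}<\infty$, and put
$$r_k=\sum_{j:\,k_j\ge k}j\delta_{k_j}/\Lambda_{k_j}.$$
Then $\sum h_kr_k=\sum_jj\delta_{k_j}<\infty$, while $r_{k_j}\Lambda_{k_j}/\delta_{k_j}\ge j$.

For the third, take $r_k=1/(\Lambda_k\log^2(1+\Lambda_k))$. An integral comparison gives $\sum h_kr_k<\infty$. ∎

## B Proofs for Section 3

We prove Theorem 3.1. Constants in estimates along the trajectory may depend on the sample path, and $c>0$ may change from line to line.

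### B.1 Rescaled dynamics

Call a sequence $(e_k)$ *negligible* if $\sum e_k$ converges and $\sum_{t\ge k}e_t=O(k^{-c})$ for some $c>0$. We write $\simeq$ for equality up to a negligible sequence. We need two facts.

**(N1)** If $(b_k)$ has bounded partial sums, $\alpha_k=O(k^{-c})$ and $\alpha_{k+1}-\alpha_k=O(k^{-1-c})$, then $\alpha_kb_k\simeq0$. This is summation by parts.

**(N2)** Suppose $Z_{k+1}-Z_k\le-bZ_k/k+e_k$ for large $k$, with $b>0$ and $e_k\simeq0$. Then $Z_k\le O(k^{-c})$. Indeed, $\tilde Z_k=Z_k+\sum_{t\ge k}e_t$ satisfies $\tilde Z_{k+1}\le(1-b/k)\tilde Z_k+O(k^{-1-c})$. Taking $c<b$, the claim follows by induction.

Set $\xi_k=P_k/\sqrt{m_k}$ and $d_k=\eta_k/\sqrt{m_k}$. Then $d_k\asymp k^{-(1+a)/2}$ and $d_{k+1}/d_k=1+O(1/k)$. SHB becomes
$$x_{k+1}=x_k+d_{k+1}\xi_{k+1},\qquad\xi_{k+1}=(1-\kappa_k)(\xi_k-d_kg_k),$$
where
$$\kappa_k=1-\frac{\lambda_{k+1}}{1+\lambda_{k+1}}\sqrt{\frac{m_k}{m_{k+1}}}=\frac\kappa k+O(k^{a-2}),\qquad\kappa=\frac{9(1-a)}2.$$
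Since $K_k=\|\xi_k\|^2/2$, (8) shows that almost surely $\xi_k$ and $w_k$ are bounded and
$$\sum_k\frac{\|\xi_k\|^2+\|\nabla f(x_k)\|^2}k<\infty.\tag{14}$$

The function $V$ has $V'<0$ everywhere, and $V'\to-2$ as $u\to-\infty$. As $u\to+\infty$,
$$V\sim\frac1{\log u},\qquad|V'|\sim\frac1{u\log^2u},\qquad V''=O(|V'|/u).$$
Put $\mu_k=d_k|V'(u_k)|$.

Introduce rotating coordinates by $w=e^{iu}(1+\zeta)$ and $\xi=(e^{i u}\omega,\nu)$. A *reduced function* is a smooth function of $(\zeta,\omega,\nu)\in\mathbb C^2\times\mathbb R$. On functions of $(x,\xi)$, define
$$\mathcal A\Phi=\langle\xi,\nabla_x\Phi\rangle-\langle\nabla f_0,\nabla_\xi\Phi\rangle,\qquad\mathcal B\Phi=\langle\xi,\nabla_\xi\Phi\rangle.$$
Direct differentiation gives
$$\mathcal A\zeta=\omega-i\nu(1+\zeta),\qquad\mathcal A\omega=-i\nu\omega-\frac\zeta{\sqrt{1+|\zeta|^2}},\qquad\mathcal A\nu=\frac{\operatorname{Im}\zeta}{\sqrt{1+|\zeta|^2}}.\tag{15}$$
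The two reduced functions
$$H=f_0+\tfrac12\|\xi\|^2,\qquad J=\nu+\operatorname{Im}\big((1+\bar\zeta)\omega\big)$$
satisfy $\mathcal AH=\mathcal AJ=0$. Also $\partial_\nu J=1$ and $\mathcal BJ=J$. A subscript $k$ denotes evaluation at $(x_k,\xi_k)$.

**Lemma B.1.** Let $\Phi(x,\xi)$ be smooth, with first and second derivatives bounded on every set where $w$ and $\xi$ are bounded. Almost surely,
$$\Phi_{k+1}-\Phi_k\simeq d_k(\mathcal A\Phi)_k+\mu_k(\partial_\nu\Phi)_k-\frac\kappa k(\mathcal B\Phi)_k.\tag{16}$$

*Proof.* Let $n_k=g_k-\nabla f(x_k)$. By Taylor's formula, the two sides differ by
$$-d_k\langle(\nabla_\xi\Phi)_k,n_k\rangle+O\big(k^{a-2}+d_k^2(1+\|n_k\|^2)\big).$$
Multiply by $k^c$, where $c<\min(a/2,1-a)$. The first terms are then local martingale increments with a.s. summable conditional variances, so their series converges. The second terms are a.s. absolutely summable, because $\sum k^cd_k^2\,\mathbb E(1+\|n_k\|^2)<\infty$. Apply (N1) with $\alpha_k=k^{-c}$. ∎

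### B.2 Proof of Theorem 3.1

**Step 1: the ball keeps moving.** By (16),
$$J_{k+1}-J_k\simeq\mu_k-\kappa J_k/k.$$
Since $J_k$ is bounded, $\sum_{t=k}^{2k}\mu_t=O(1)$. Summing over dyadic blocks shows that
$$\text{every sequence of size }O(k^{-c})(\mu_k+1/k)\text{ is negligible.}\tag{17}$$

Boundedness of $\xi_k$ gives $|u_k|=O(\sum_{t\le k}d_t)=O(kd_k)$. Hence $\mu_k\ge\kappa c_0/(k\log^2k)$ for some $c_0>0$. Applying (N2) to $c_0/\log^2k-J_k$ yields
$$J_k\ge\frac{c_0}{2\log^2k}\qquad\text{for large }k.\tag{18}$$

**Step 2: the energy tends to zero.** For bounded $w$ we have $f_0=O(|\nabla_wf|^2)$, so (14) gives $\sum H_k/k<\infty$. For $c<(1-a)/2$, (17) gives
$$\sum_kk^{c-1}|V'(u_k)|=\sum_k\frac{k^c\mu_k}{kd_k}<\infty.$$
Therefore, for every large $k$, some $t\in[\sqrt k,k]$ satisfies $H_t+t^c|V'(u_t)|\le1/\log k$. This forces $u_t\ge k^{c/4}$, so $H_t+V(u_t)=O(1/\log k)$.

By (16), the increments of $H+V$ are $\simeq-\kappa\|\xi_k\|^2/k\le0$. Summing from $t$ to $k$ gives $H_k+V(u_k)=O(1/\log k)$. Thus
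$$(\zeta_k,\omega_k,\nu_k)\to0,\qquad u_k\ge k^c\quad\text{for large }k.\tag{19}$$

**Step 3: oscillating terms average out.** We claim that, for every reduced function $\Phi$,
$$\frac1k(\mathcal A\Phi)_k\simeq0,\qquad\mu_k(\mathcal A\Phi)_k\simeq0.\tag{20}$$

For the first relation, multiply (16) by $1/(kd_k)\asymp k^{-(1-a)/2}$. The left side and the error are negligible by (N1). The last two terms are negligible by (17).

For the second, apply (16) to $V'(u)\Phi$. The left side is the increment of an $O(k^{-c})$ sequence, so it is negligible. The right side is
$$-\mu_k(\mathcal A\Phi)_k+d_kV''(u_k)\nu_k\Phi_k+V'(u_k)\Big(\mu_k(\partial_\nu\Phi)_k-\frac\kappa k(\mathcal B\Phi)_k\Big).$$
Every term except the first is negligible by (17) and (19).

**Step 4: steady helical motions.** Use $J$ and $y=(\zeta,\omega)\in\mathbb R^4$ as reduced coordinates. Then (15) reads $\mathcal AJ=0$ and $\mathcal Ay=F(J,y)$ for a smooth $F$ with
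$$F(0,0)=0,\qquad\partial_yF(0,0)\,y=(y_3,\,2y_4,\,-y_1,\,-y_2).$$
This linear map is invertible. Near $J=0$, the implicit function theorem gives a smooth curve $y_*(J)$ of zeros of $F$, with $y_*(0)=0$ and $N(J)=\partial_yF(J,y_*(J))$ invertible. On this curve,
$$\omega=i\nu(1+\zeta),\qquad\nu^2(1+\zeta)=\frac{\zeta}{\sqrt{1+|\zeta|^2}},\qquad J=\nu(1+|1+\zeta|^2).$$
Consequently,
$$|\zeta_*(J)|\sim J^2/4\qquad\text{as }J\to0.\tag{21}$$

Differentiating the identity $\langle\nabla_yH,F\rangle=0$ in $y$ shows that $\nabla_yH=0$ on the curve. Define
$$\delta=y-y_*(J),\qquad E(J)=H(J,y_*(J)),\qquad D=H-E(J).$$
Then $\mathcal AD=0$ and $\mathcal A\delta=N(J)\delta+O(|\delta|^2)$. As $(J,\delta)\to0$,
$$D=\tfrac12(\delta_1^2+\delta_2^2+\delta_3^2+2\delta_4^2)(1+o(1)).$$

**Step 5: these motions attract the iterates.** Suppose a smooth function $\psi(J,\delta)$ vanishes at $\delta=0$, and let $\ell(J)^\top\delta$ be its linear part in $\delta$. Then
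$$\mathcal A\big(\ell(J)^\top N(J)^{-1}\delta\big)=\ell(J)^\top\delta+O(|\ell(J)|\,|\delta|^2).\tag{22}$$
Both $\partial_\nu D$ and $\mathcal BD$ vanish at $\delta=0$, since $D$ vanishes there to second order. Applying (22) to the first gives $\Phi^1$ and $C_1>0$ such that, near the origin,
$$\partial_\nu D\le\mathcal A\Phi^1+C_1D.$$

Next, $\mathcal BD=\|\xi\|^2-JE'(J)$. At $J=0$ this equals $\delta_3^2+2\delta_4^2+O(|\delta|^3)$. By continuity of its Taylor coefficients in $J$,
$$\mathcal BD=\ell(J)^\top\delta+\delta_3^2+2\delta_4^2+o(|\delta|^2),\qquad\ell(0)=0.$$
We also have
$$\mathcal A\big(\tfrac12(\delta_1\delta_3+\delta_2\delta_4)\big)=\tfrac12(\delta_3^2+2\delta_4^2-\delta_1^2-\delta_2^2)+o(|\delta|^2).$$
Together with (22), this gives $\Phi^2$ such that $\mathcal BD=\mathcal A\Phi^2+(1+o(1))D$.

Let $\chi=1-2C_1J$ and $Z=\chi D$. Since $\mathcal A\chi=0$, near the origin we have
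$$\mathcal AZ=0,\qquad\partial_\nu Z\le\mathcal A(\chi\Phi^1),\qquad\mathcal BZ\ge\mathcal A(\chi\Phi^2)+Z/2.$$
Extend these functions to reduced functions with a smooth cutoff. By (19), the cutoff has no effect for large $k$. Now (16) and (20) give
$$Z_{k+1}-Z_k\le-\frac\kappa{2k}Z_k+e_k,\qquad e_k\simeq0.$$
By (N2), $|\delta|=O(k^{-c})$ along the trajectory. Combining this with (18) and (21) gives $|\zeta_k|\ge c/\log^4k$ for large $k$.

Finally, $\|\nabla f(x_k)\|\ge|\zeta_k|/\sqrt{1+|\zeta_k|^2}$. The function $f$ has no stationary point, because $\nabla_wf=0$ implies $\partial_uf=V'\ne0$. So the finitely many earlier iterates only change the constant. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

By linearity, there are deterministic numbers $R_{k,t}$ such that, for any sequence $(v_t)$,
$$g_t=\mu(x_t-v_t)\ \text{ for all }t\quad\Longrightarrow\quad x_k=\sum_{t<k}R_{k,t}v_t.\tag{23}$$
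Let $\rho_t=\sup_{k>t}|R_{k,t}|$ and $b_t=\sup_{k>t}k^{p/2}|R_{k,t}|$.

**Step 1: the response is small.** As in Ou et al. (2026), we use rare large samples and the Borel–Cantelli lemma.

First, no symmetric law with finite variance can have $\sup_tb_t|v_t|=\infty$ a.s. Suppose one did, and condition on all the magnitudes $|v_t|$. For any $K$, choose $t<k$ with $k^{p/2}|R_{k,t}v_t|>K$. Whatever the other signs are, one of the two signs of $v_t$ gives $k^{p/2}|x_k|>K$. Hence $\mathbb P(\sup_kk^{p/2}|x_k|>K)\ge1/2$ for all $K$, contradicting the hypothesis.

Taking $v=\pm1$ shows that every $b_t$ is finite. We claim that $n(s)=\#\{t:b_t>1/s\}$ is $O(s^2)$ on $s\ge1$.

Otherwise, choose $s_j\ge1$ with $n(s_j)\ge4^js_j^2$ for $j\ge1$. Let $v$ be symmetric, with mass $4^{-j}s_j^{-2}$ on $\{\pm js_j\}$ for each $j$ and the remaining mass at zero. Its variance is $\sum j^24^{-j}<\infty$. For every $K$,
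$$\sum_t\mathbb P(b_t|v_t|>K)\ge\sum_{j\ge K}n(s_j)4^{-j}s_j^{-2}=\infty.$$
Borel–Cantelli gives $\sup_tb_t|v_t|=\infty$ a.s., which we have excluded.

The $j$th largest $b_t$ is therefore $O(j^{-1/2})$. Since $\rho_t\le(t+1)^{-p/2}b_t$, the rearrangement inequality gives
$$\sum_{t<k}\rho_t=O\Big(\sum_{j=1}^kj^{-(1+p)/2}\Big)=O(k^q).\tag{24}$$

**Step 2: a chain of obstacles.** We adapt the chain of Carmon et al. (2020) so that it is a perturbation of a quadratic.

Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\Theta(s)=2\pi+4\arctan s$. Writing coordinates as superscripts, with $x^0\equiv1$, define on $\mathbb R^N$
$$\phi_N(x)=\sum_{j=1}^N\Psi(x^{j-1})\Theta(x^j),\qquad F_N(x)=\tfrac12\|x\|^2-\phi_N(x).$$
These functions have the following properties.

- We have $0\le\phi_N\le4\pi N$ and $|\partial_j\phi_N|\le G$, for an absolute constant $G$.
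- The Hessian of $F_N$ is tridiagonal with bounded entries, so $F_N$ is $L_1$-smooth for an absolute $L_1$.
- If $x^{j-1},x^j\le1/2$, then $\partial_j\phi_N(x)=0$.
- If $x^N<1$, then $\|\nabla F_N(x)\|\ge1$.

For the last property, take the first $j$ with $x^j<1$. Then $\partial_jF_N\le x^j-\Theta'(x^j)\le-1$, because $\Theta'>0$ everywhere and $\Theta'\ge2$ on $[-1,1]$.

Run the method on $\mu F_N$. Then (23) holds with $v_t=\nabla\phi_N(x_t)$. Let $T_i$ be the first time that a coordinate of index at least $i$ exceeds $1/2$, so that $T_0=0$. For $j\ge i$ and $t<T_{i-1}$ we have $\partial_j\phi_N(x_t)=0$. If $T_i$ is finite, (23) therefore gives
$$\frac12<G\sum_{T_{i-1}\le t<T_i}\rho_t.$$
Summing over $i$ shows that $T_N>k$ whenever $N\ge2G\sum_{t<k}\rho_t$. By (24), some $N=N(k)=O(k^q)$ thus gives $\|\nabla F_N(x_t)\|\ge1$ for all $t\le k$.

**Step 3: scaling.** On $\mu\epsilon^2F_N(x/\epsilon)$, the iterates are multiplied by $\epsilon$ and the squared gradient norms are at least $\mu^2\epsilon^2$ up to time $k$. Taking $\epsilon^2=1/(4\pi\mu N)$ proves part 1.

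For part 2, split $\ell^2$ into blocks $x^{(n)}$ of dimension $N_n=N(2^n)$, $n\ge1$. Set $\epsilon_n^2=1/(n^2N_n)$ and
$$f(x)=\frac\mu2\|x\|^2-\mu\sum_n\epsilon_n^2\,\phi_{N_n}(x^{(n)}/\epsilon_n).$$
Since $\sum\epsilon_n^2N_n<\infty$, the series and its gradient converge uniformly. Thus $f$ is bounded below and $L_1\mu$-smooth. A linear method acts on each block separately, so the block $n=\lceil\log_2k\rceil$ gives the claimed bound. ∎

### C.2 Proof of Theorem 4.2

For large $k$, Lemma A.1 and (2) give
$$\mathbb E_k\mathcal E_{k+1}+\gamma_k\|\nabla_k\|^2\le(1+O(\eta_k^2))\mathcal E_k+O(\eta_k^2).$$
Lemma 1.2 and (3) prove part 1. Taking expectations also shows that $\mathbb E\mathcal E_k$, and hence $\mathbb E\|g_k\|^2$, is bounded.

For part 2 we adapt the Lyapunov function of Sebbouh et al. Let $x_*$ be a minimizer. Since $z_k=x_k+\lambda_k(x_k-y_k)$, convexity gives
$$\langle\nabla_k,z_k-x_*\rangle\ge\Delta_k+\lambda_k(\Delta_k-\Delta'_k).$$
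Let $\mathcal N_k=\|z_k-x_*\|^2+2m_k\Delta'_k$. Using (6) and $m_{k+1}=m_k+\eta_k/4$,
$$\mathbb E_k\mathcal N_{k+1}\le\mathcal N_k-\tfrac32\eta_k\Delta_k+(\eta_k^2+Lm_{k+1}\gamma_k^2)\,\mathbb E_k\|g_k\|^2.$$
Hence $\sum\eta_k\mathbb E\Delta_k<\infty$. By (6) and $\eta_{k+1}\le\eta_k$, also $\sum\eta_k\mathbb E\Delta'_k<\infty$.

Now multiply (5) by $m_{k+1}$, and use $K_k\ge(\mathcal E_k-\Delta'_k)/2$. For large $k$,
$$\mathbb E_k[m_{k+1}\mathcal E_{k+1}]+\frac{\eta_k}4\mathcal E_k\le m_k\mathcal E_k+\frac{\eta_k}2\Delta'_k+O(\eta_k^2+S_k\gamma_k^2)\,\mathbb E_k\|g_k\|^2.$$
The last two terms have summable expectations. By Lemma 1.2, $m_k\mathcal E_k$ converges and $\sum\eta_k\mathcal E_k<\infty$ a.s. The limit is zero because $\sum\eta_k/m_k=\infty$. We conclude with $\Delta_k\le2\mathcal E_k$. ∎

### C.3 Proof of Corollary 4.3

Theorem 4.1(2) excludes $p+2q>1$. Suppose that $p+2q<1$.

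If $q\le p$, apply Theorem 4.2 with $\eta_k=(k+1)^{p-1}$ and $\gamma_k=\frac12(k+1)^{q-1}$. Here $S_k\gamma_k^2\asymp k^{p+2q-2}$ is summable.

If $q>p$, use SGD with $\eta_k=(k+1)^{q-1}$, for which the argument is standard. Smoothness gives
$$\mathbb E_k\Delta_{k+1}\le\Delta_k-\eta_k\|\nabla_k\|^2+\tfrac L2\eta_k^2\,\mathbb E_k\|g_k\|^2.\tag{25}$$
As in Section C.2, this yields the nonconvex rate $o(k^{-q})$ and $\sup_k\mathbb E\|g_k\|^2<\infty$.

For convex $f$, expanding $\|x_{k+1}-x_*\|^2$ gives $\sum\eta_k\mathbb E\Delta_k<\infty$. Multiply (25) by $(k+2)^p\le(k+1)^p+\eta_k$. Since $\sum k^p\eta_k^2<\infty$, Lemma 1.2 shows that $(k+1)^p\Delta_k$ converges almost surely. ∎
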